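# LATE-TIME ACCURACY IS GAUSSIAN EXACTNESS: A SHORT PROOF OF THE FUSION THEOREM FOR COMPOSED FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CompFM composes two pretrained flows by fusing Gaussian approximations of their endpoint posteriors. Its accuracy theorem says that the fused velocity is exact for Gaussian targets, is stable near them, and has error $O((1-t)^3)$ as $t\to1$ for smooth targets. The existing proof of the rate expands posterior means, covariances and matrix inverses, and relies on a parity argument and a cancellation of curvature terms. We show that none of these expansions is needed. Replace each log-density by its quadratic Taylor polynomial. This replacement commutes with composition, makes the fusion exact, and moves the rescaled posterior moments only at third order. The rate follows because the fusion error is a Lipschitz function of those moments. We prove the whole theorem from first principles. The argument needs three derivatives instead of four, drops the boundedness assumption, and covers negative weights.

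## 1 INTRODUCTION

Given flows for densities $p^A$ and $p^B$, one would like a flow for $p^{\alpha\beta}\propto(p^A)^\alpha(p^B)^\beta$ without further training. The paper *Score Addition Is Not Composition* (Anonymous, under review), which we call the source, builds one from the means and covariances of the two endpoint posteriors.

The source has three theorems, whose numbering we keep. Theorems 1 and 2 are rearrangements of Bayes' rule. Theorem 3 is the accuracy guarantee for the method and the only one with a substantial proof, so we take it as the main theorem. We prove all three. Our contributions are the following.

1. **A reduction to the Gaussian case (§4).** Most of the work in the source's proof goes into the late-time rate (its Lemma 5). We deduce that rate from Gaussian exactness, without computing any expansion coefficient.
2. **The full theorem under weaker hypotheses (§5).** The rate holds for all real $\alpha,\beta$ and for possibly unbounded densities that are positive and $C^3$ near the point of interest. The perturbation bound holds without its factor $\sqrt d$.

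## 2 RELATED WORK

**Exact composition identities.** Linhart et al. (2026) factor the noised marginal of a product of posteriors through an overlap integral. They approximate the denoising kernels by Gaussians and note that the result is exact for Gaussian factors. Moufad et al. (2025) identify the corresponding term for classifier-free guidance as a Rényi divergence. Our proof of Theorems 1 and 2 is the Bayes computation used by Linhart et al. and by the source.

**Small-noise accuracy.** The source's proof is the only one of Theorem 3 that we know. Neighboring results treat other approximations. Moufad et al. (2025) show that the gradient of their Rényi term is $O(\sigma^2)$ at noise level $\sigma$, which amounts to a fourth-order denoiser error for linear guidance. Goyal & Yadav (2026) give low-noise rates for infinitesimal tempering under local $C^6$ and integrability hypotheses. Dehaene & Barthelmé (2016) bound the error in the mean of expectation propagation for strongly log-concave factors, using Stein identities and derivative bounds up to order six.

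**Exactness and stability.** Replacing a log-density by a quadratic is the first step of Laplace's method (e.g., Tierney & Kadane, 1986). Deducing an order of accuracy from stability and exactness on polynomials is a classical device of numerical analysis (e.g., Bramble & Hilbert, 1970). Our contribution is to apply this device to the fusion rule. The density-ratio estimate in Lemma 1 and the Grönwall coupling follow the source and are proved again here.

## 3 THE EXACT IDENTITIES

**Setup.** Let $p^A,p^B$ be probability densities on $\mathbb R^d$. Fix $\alpha,\beta\in\mathbb R$ and put $\kappa=1-\alpha-\beta$. We work in the source's setting.

**Assumption 1** (common path)**.** The integral $Z=\int(p^A)^\alpha(p^B)^\beta$ is positive and finite, and $p^{\alpha\beta}=(p^A)^\alpha(p^B)^\beta/Z$. Model $i\in\{A,B,\alpha\beta\}$ uses the path $x_t=(1-t)x_0+tx_1$, with $x_0\sim\mathcal N(0,I)$ independent of $x_1\sim p^i$.

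For $0<t<1$ and $x\in\mathbb R^d$, put $c=x/t$ and $\rho=(1-t)/t$. The density of $x_t$ at $x$, given $x_1=y$, is
$$k(y)=\mathcal N(x;ty,(1-t)^2I)\ \propto\ \exp\big(-\|y-c\|^2/2\rho^2\big).$$
Model $i$ has marginal $p^i_t(x)=\int p^ik\,dy$, score $s^i_t=\nabla\log p^i_t$, and posterior $\pi^i=p^ik/p^i_t(x)$. The posterior has the same zeros as $p^i$, and we use the same convention for powers at those zeros.

The posterior mean $m^i$ and covariance $\Sigma^i$ are finite because $k$ decays rapidly, and $\Sigma^i\succ0$ because $\pi^i$ is a density. Since $x_1-x_0=(x_1-x_t)/(1-t)$, the velocity is
$$v^i(t,x)=\mathbb E_i[x_1-x_0\mid x_t=x]=\frac{m^i-x}{1-t}.$$

As in the source, the exact composed flow is part of the setting. It is a solution of $\dot X_t=v^{\alpha\beta}(t,X_t)$ on $[0,1]$ with $X_t\sim p^{\alpha\beta}_t$, so that $X_0\sim\mathcal N(0,I)$ and $X_1\sim p^{\alpha\beta}$ (Lipman et al., 2023; Liu et al., 2023). Only Theorem 3(c) refers to it.

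**Theorem 1** (composed posterior)**.** *As functions of $y$,*
$$\pi^{\alpha\beta}\propto(\pi^A)^\alpha(\pi^B)^\beta k^\kappa.\tag{1}$$

**Theorem 2** (composed marginal and score)**.** *The overlap $R_t(x)=\int(\pi^A)^\alpha(\pi^B)^\beta k^\kappa\,dy$ is finite, positive and smooth in $x$, and*
$$Z\,p^{\alpha\beta}_t=(p^A_t)^\alpha(p^B_t)^\beta R_t,\qquad s^{\alpha\beta}_t=\alpha s^A_t+\beta s^B_t+\nabla\log R_t.\tag{2}$$

## 4 GAUSSIAN FUSION: EXACTNESS AND REPLACEMENT

**The fusion rule.** For $i\in\{A,B\}$, let $G^i$ be the density of $\mathcal N(m^i,\Sigma^i)$ and let $\Lambda^i=(\Sigma^i)^{-1}$. CompFM substitutes $G^i$ for $\pi^i$ in (1). The resulting precision and mean are
$$\Lambda=\alpha\Lambda^A+\beta\Lambda^B+\kappa\rho^{-2}I,\qquad \hat m=\Lambda^{-1}\big[\alpha\Lambda^Am^A+\beta\Lambda^Bm^B+\kappa\rho^{-2}c\big],\tag{3}$$
and the fused velocity is $\hat v=(\hat m-x)/(1-t)$.

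**Lemma 1** (nearly Gaussian posteriors)**.** *Let $\pi^A,\pi^B,\pi^{\alpha\beta}$ be any probability densities with finite second moments that satisfy* (1)*, and define $m^i,G^i,\Lambda,\hat m$ from them as above. Suppose $|\log(\pi^i/G^i)|\le\delta$ for $i\in\{A,B\}$. Then $\Lambda\succ0$ and*
$$\|\hat m-m^{\alpha\beta}\|\le\frac{e^{2(|\alpha|+|\beta|)\delta}-1}{\sqrt{\lambda_{\min}(\Lambda)}}.$$
*In particular, $\hat m=m^{\alpha\beta}$ when $\pi^A$ and $\pi^B$ are Gaussian.*

**The replacement.** In the coordinate $z=(y-c)/\rho$, the kernel is proportional to the standard Gaussian density $\phi$. For $f\ge0$, collect the moments of order at most two in the vector
$$M_\rho(f)=\int(1,\ z,\ zz^\top)\,f(\rho z)\,\phi(z)\,dz.$$
The constant function $1$ has moment vector $M_0=(1,0,I)$.

**Lemma 2** (Taylor replacement)**.** *Let $f\ge0$ satisfy $f(0)=1$ and $\int f\le K$. Suppose $\log f$ is $C^3$ on the ball $B_r(0)$, with derivatives of orders one to three bounded there by $K$. Let $g=e^T$, where $T$ is the second-order Taylor polynomial of $\log f$ at $0$. There are $C,\rho_0>0$, depending only on $d,r,K$, such that for $\rho\le\rho_0$,*
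$$\|M_\rho(g)-M_0\|\le C\rho,\qquad\|M_\rho(f)-M_\rho(g)\|\le C\rho^3.$$

## 5 THEORY

The source labels its Theorem 3 informal. The following statement contains each of its claims.

**Theorem 3** (accuracy of the fused field)**.** *Under Assumption 1, the following hold for all real $\alpha,\beta$.*

*(a) If $p^A$ and $p^B$ are Gaussian, then $\Lambda\succ0$ and $\hat v=v^{\alpha\beta}$ at every $(t,x)$.*

*(b) If $|\log(\pi^i/G^i)|\le\delta_t$ for $i\in\{A,B\}$ and $\Lambda\succeq\lambda_tI\succ0$ at $(t,x)$, then at that point*
$$\|\hat v-v^{\alpha\beta}\|\le\varepsilon(t):=\frac{e^{2(|\alpha|+|\beta|)\delta_t}-1}{(1-t)\sqrt{\lambda_t}}.$$

*(c) Suppose the hypotheses of (b) hold at every $(t,x)$, that $\varepsilon$ is integrable on $(0,1)$, and that each $\hat v(t,\cdot)$ is $\ell$-Lipschitz. Then the flow $\hat X$ of $\hat v$, started from $\mathcal N(0,I)$, satisfies*
$$W_2\big(\mathrm{Law}(\hat X_1),\,p^{\alpha\beta}\big)\le\int_0^1e^{\ell(1-t)}\varepsilon(t)\,dt.$$

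*(d) For $i\in\{A,B\}$, suppose that $|\log p^i(c)|\le L$ and that $\log p^i$ is $C^3$ on $B_r(c)$, with derivatives of orders one to three bounded there by $L$. There are $C,\rho_0>0$, depending only on $d,r,L,\alpha,\beta,Z$, such that for $\rho\le\rho_0$ we have $\Lambda\succ0$ and*
$$\|\hat m-m^{\alpha\beta}\|\le C\rho^4,\qquad\|\hat v-v^{\alpha\beta}\|\le C\,\frac{(1-t)^3}{t^4}.$$

**Remark 1** (full strength)**.** The source's envelope in (b) and (c) is $\sqrt d\,\varepsilon(t)$, so our bounds imply its bounds. Its Lemma 5 assumes nonnegative weights, bounded densities, $p^i(c)\ge p_{\min}>0$, and four bounded log-derivatives on $B_r(c)$. These conditions imply the hypotheses of (d).

The point $c=x/t$ moves with $t$, but the constants in (d) do not depend on it. For positive $C^3$ densities, one value of $L$ serves for $r=1$, all $t\ge\frac12$, and all $x$ in a bounded set. The rates $O((1-t)^4)$ and $O((1-t)^3)$ therefore hold locally uniformly in $x$.

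**Remark 2** (what is removed)**.** Table 1 compares the two proofs. The fourth derivative enters the source's proof through the covariance expansion, and the source notes that its argument gives only a quadratic velocity rate under $C^3$. We never expand the covariance, so this loss does not arise.

Table 1: Steps in the two proofs of Theorem 3.

| Step in the source (its App. A.12–A.13) | Here |
|---|---|
| Conjugacy computation for Gaussian targets | The case $\delta=0$ of Lemma 1 |
| Three posterior means expanded with remainder $O(\rho^4)$ | One remainder bound (Lemma 2) |
| Two covariances expanded with remainder $O(\rho^6)$ | The same bound |
| Cubic–quartic split, parity argument and cross terms | Not needed |
| Two rounds of matrix-inverse expansions | A smooth map is locally Lipschitz |
| Cancellation of curvature terms | Not needed |
| Density-ratio estimate and Grönwall coupling | Retained |

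All proofs are given in App. A.

## 6 LIMITATIONS

The simplification is in parts (a) and (d) of Theorem 3. The other arguments were already short, and we claim no new idea for them. Like the source's theorem, ours concerns the fused field with exact posterior moments. It does not cover network error, scalar covariance estimates or the Langevin sampler. We do not claim that the exponent in (d) is optimal.

## 7 CONCLUSION

Composition and Taylor truncation are both linear operations on log-densities, so they commute. Every smooth composition problem is therefore close, at late times, to one with Gaussian posteriors, on which the fusion makes no error. The cubic velocity rate comes from the cubic Taylor remainder.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A PROOFS

### A.1 Theorems 1 and 2

Since $\alpha+\beta+\kappa=1$, we have $Zp^{\alpha\beta}k=(p^Ak)^\alpha(p^Bk)^\beta k^\kappa$. Substituting $p^ik=p^i_t(x)\,\pi^i$ gives
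$$Z\,p^{\alpha\beta}_t(x)\,\pi^{\alpha\beta}=p^A_t(x)^\alpha\,p^B_t(x)^\beta\,(\pi^A)^\alpha(\pi^B)^\beta k^\kappa.$$
As an identity in $y$ this is (1), and its integral over $y$ is the first identity in (2). The three marginals are Gaussian convolutions, so they are positive and smooth, and hence so is $R_t$. Taking $\nabla\log$ gives the second identity. □

### A.2 Lemma 1

Put $\eta=(|\alpha|+|\beta|)\delta$ and let $b$ be the bracket in (3). Adding exponents gives
$$G:=(G^A)^\alpha(G^B)^\beta k^\kappa\propto\exp\big(-\tfrac12y^\top\Lambda y+b^\top y\big).$$
By (1), $\pi^{\alpha\beta}\propto Ge^u$ with $|u|\le\eta$. Thus $G$ is integrable, which forces $\Lambda\succ0$, and $G$ normalizes to $\mathcal N(\hat m,\Lambda^{-1})$.

Let $Y$ have this Gaussian law. The density of $\pi^{\alpha\beta}$ relative to it is $w=e^u/\mathbb Ee^{u(Y)}\in[e^{-2\eta},e^{2\eta}]$. For every unit vector $\theta$, since $\mathbb EY=\hat m$,
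$$\theta^\top(m^{\alpha\beta}-\hat m)=\mathbb E\big[\theta^\top(Y-\hat m)\,(w(Y)-1)\big]\le(e^{2\eta}-1)\sqrt{\theta^\top\Lambda^{-1}\theta}$$
by Cauchy–Schwarz. Take the supremum over $\theta$. Gaussian $\pi^A,\pi^B$ are the case $\delta=0$. □

### A.3 Lemma 2

Constants $C$ depend only on $d,r,K$. From $|T(h)|\le K(\|h\|+\|h\|^2)$ and $|e^T-1|\le|T|e^{|T|}$, we get $g(h)\le Ce^{C\|h\|^2}$ and
$$|g(h)-1|\le C\|h\|\,e^{C\|h\|^2}.\tag{4}$$

For $\|h\|<r$, the functions $\log f$ and $T$ are bounded and differ by at most $K\|h\|^3/6$, so $|f-g|\le C\|h\|^3$. For $\|h\|\ge r$, we have $|f-g|\le(\|h\|/r)^3g+(\|h\|/r)^{d+3}f$. Hence, for all $h$,
$$|f(h)-g(h)|\le C\|h\|^3e^{C\|h\|^2}+C\|h\|^{d+3}f(h).\tag{5}$$

The Euclidean norm of $(1,z,zz^\top)$ is at most $1+\|z\|^2$. So put $h=\rho z$ and integrate (4) and (5) against $(1+\|z\|^2)\phi(z)$. Once $C\rho^2\le\frac14$, (4) contributes $O(\rho)$ and the first term of (5) contributes $O(\rho^3)$. The second term of (5) contributes at most
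$$C\rho^{d+3}\,\sup_z\big[(1+\|z\|^2)\|z\|^{d+3}\phi(z)\big]\int f(\rho z)\,dz=O(\rho^3),$$
because $\int f(\rho z)\,dz\le K\rho^{-d}$. □

### A.4 Theorem 3

**Parts (a) and (b).** Apply Lemma 1 and divide by $1-t$. Gaussian targets have Gaussian posteriors, so (a) is the case $\delta=0$.

**Part (c).** Start both flows at $X_0$. The equation for $D=\hat X-X$ is
$$\dot D=\hat v(t,X_t+D)-v^{\alpha\beta}(t,X_t),\qquad D_0=0.$$
The right side is $\ell$-Lipschitz in $D$, and by (b) its norm is at most $\ell\|D\|+\varepsilon(t)$. So there is a unique solution on $[0,1]$, and Grönwall's inequality gives $\|D_1\|\le\int_0^1e^{\ell(1-t)}\varepsilon(t)\,dt$. The coupling $(\hat X_1,X_1)$ gives the bound on $W_2$.

**Part (d).** For $i\in\{A,B,\alpha\beta\}$, put $f^i(h)=p^i(c+h)/p^i(c)$, so that $f^{\alpha\beta}=(f^A)^\alpha(f^B)^\beta$. The integrals of $f^A$ and $f^B$ are at most $e^L$, and that of $f^{\alpha\beta}$ is at most $Ze^{(|\alpha|+|\beta|)L}$. Thus Lemma 2 applies to all three, with $K$ depending only on $L,\alpha,\beta,Z$. Let $g^i$ be the replacement of $f^i$. Write $\mathbf M_f$ and $\mathbf M_g$ for the triples $(M_\rho(f^i))_i$ and $(M_\rho(g^i))_i$.

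*Step 1 (the error is a fixed smooth function of the moments).* Given a triple $\mathbf M$ of moment vectors $(a_i,b_i,Q_i)$, define
$$\mu_i=b_i/a_i,\qquad S_i=Q_i/a_i-\mu_i\mu_i^\top,\qquad P=\alpha S_A^{-1}+\beta S_B^{-1}+\kappa I,$$
$$\Phi(\mathbf M)=P^{-1}\big(\alpha S_A^{-1}\mu_A+\beta S_B^{-1}\mu_B\big)-\mu_{\alpha\beta}.$$
This is the fusion error in the coordinate $z$. Indeed, at $\mathbf M_f$ we have $m^i=c+\rho\mu_i$ and $\Sigma^i=\rho^2S_i$, so (3) gives
$$\Lambda=\rho^{-2}P,\qquad\hat m-m^{\alpha\beta}=\rho\,\Phi(\mathbf M_f).\tag{6}$$
The rational map $\Phi$ depends only on $d,\alpha,\beta$. At $(M_0,M_0,M_0)$ we have $a_i=1$ and $S_i=P=I$. Hence $\Phi$ is Lipschitz, with $P\succ0$, on a fixed ball around that point. By Lemma 2, this ball contains $\mathbf M_f$ and $\mathbf M_g$ for small $\rho$.

*Step 2 (the error vanishes after replacement).* Taking a Taylor polynomial is linear, so $g^{\alpha\beta}=(g^A)^\alpha(g^B)^\beta$. The functions $g^i(y-c)\,k(y)$ are exponentials of quadratics, and they are integrable because $M_\rho(g^i)$ is finite. Once normalized, they are three Gaussian densities satisfying (1). Their fusion error is $\rho\,\Phi(\mathbf M_g)$, as in (6), and it is zero by Lemma 1.

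Combining the two steps with Lemma 2,
$$\|\hat m-m^{\alpha\beta}\|=\rho\,\|\Phi(\mathbf M_f)-\Phi(\mathbf M_g)\|\le C\rho\,\|\mathbf M_f-\mathbf M_g\|\le C'\rho^4.$$
Dividing by $1-t$ gives the velocity bound. □
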